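# On the limits of approximation in zero-sum discounted stochastic games with incomplete information on payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the per-state residuals $\delta_1,\delta_2$ of an equilibrium program can be made efficiently in two-person zero-sum stochastic games with robust players and polytopic payoff uncertainty of width $D$. Suppose one player controls the transitions and the number of actions is bounded. If $\sqrt{\delta_1}+\sqrt{\delta_2}>\sqrt D$, the residuals are attainable in polynomial time for every fixed discount factor. If $\sqrt{\delta_1}+\sqrt{\delta_2}<\sqrt D$, attaining them is PPAD-hard for fixed discount factors close to one. For interval uncertainty, the same boundary holds for the gains from one-stage deviations. If both players affect the transitions, it is PPAD-hard to improve by any constant factor on the residual bound obtained by ignoring the uncertainty. We apply the results to the traveling inspector model.

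*Keywords:* Stochastic games; Robust game theory; Approximation threshold; PPAD; Traveling inspector model

## 1. Introduction

In a zero-sum stochastic game, one player pays the other in every period, and their actions also determine where the process goes next. If the payments are only known to lie in a set, robust players guard against different elements of it: the payer fears high payments and the receiver fears low ones. The game is then no longer strictly competitive, although every realization of it is.

Kardeş [12] formulates the equilibria of stochastic games with polytopic payoff uncertainty as the global minima of a nonlinear program. His Corollary 1 converts a residual $\delta$ in that program into a $\delta/(1-\beta)$-equilibrium, where $\beta$ is the discount factor. He suggests descent methods for making the residual small. His application is an inspection game in which only the inspector controls the transitions.

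In this paper, we ask how small any efficient method can make the residuals in the zero-sum case. Let $D$ be the largest amount by which a payoff is uncertain. Solving one game from the uncertainty set, and ignoring the rest, leaves the two players with residuals that sum to at most $D$ in each state. For general transitions we show that no constant-factor improvement is possible unless PPAD problems are solvable in polynomial time (Theorem 3).

Our main result concerns games with a single controller and a bounded number of actions. Here the bound can be improved by a factor of four, and no further. More precisely, the boundary between tractable and PPAD-hard residual bounds $(\delta_1,\delta_2)$ is

$$\sqrt{\delta_1}+\sqrt{\delta_2}=\sqrt D .$$

The algorithm (Theorem 1) handles arbitrary polytopes in time polynomial in the input length and $1/(1-\beta)$. The lower bound (Theorem 2) uses two actions per player, deterministic transitions, at most one uncertain payoff per state, and a fixed discount factor close to one. Under interval uncertainty, the same boundary governs a notion that does not refer to any program, namely the gain from deviating for one period.

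The algorithm also gives ordinary $\epsilon$-equilibria with $\epsilon$ arbitrarily close to $D/(4(1-\beta))$. We do not claim that the constant $1/4$ is optimal for that weaker notion, or for the sum of the residuals over all states.

The rest of this section covers earlier work and the hard problem we reduce from. Section 2 defines the model and the error measures. Section 3 contains the main theorems, and Section 4 treats the inspection game.

### 1.1. Related literature

[18] introduces stochastic games and solves the discounted zero-sum case by a contraction. [16] shows that a linear program suffices when there is a single controller. [9] presents the nonlinear program for complete information games, together with its residual bound. The traveling inspector model appears in [8]. [1] introduces robust one-shot games, and [13,12] extend them to stochastic games.

[15] proves that exact equilibria of zero-sum matrix games with interval uncertainty are PPAD-hard, by embedding general-sum games in them. [5,11,10] prove hardness of approximate stationary equilibria in general-sum stochastic games. The closest lower bound is in [7], which treats single-controller games with two actions and normalized error below $2^{-16}$, even for coarse correlated equilibria. Combined with the embedding of [15], it gives hardness of our problem for residuals of about $2^{-17}D$. On the other side, the elementary perturbation bound is $D/2$ per player for interval uncertainty. To our knowledge, neither bound had been improved. We close the gap at $D/4$.

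Several of our tools are borrowed. Mixing a best response with a strategy from an auxiliary zero-sum game is familiar from approximation algorithms for bimatrix games [3,4]. Proposition 1 uses the sampling method of [14] in the way [2] does. Like [7,10], we reduce from the Pure-Circuit problem of [6]. The new ingredients are a choice of approximate stage equilibria whose values form a contraction, and an amplifier that works whenever the residuals are below the boundary.

### 1.2. PPAD and Pure-Circuit

PPAD is the class of search problems for which finding a Nash equilibrium of a bimatrix game is complete. An instance of Pure-Circuit consists of variables and gates, and each variable is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each variable so that the following conditions hold.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
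- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [6, Theorem 2.1].

## 2. Notation summary and problem setup

There are finitely many states $s$, and each player has at most $J$ actions in each state. If actions $a$ and $b$ are chosen in state $s$, player 1 pays $C_{ab}$ to player 2, and the next state is $k$ with probability $P_{sabk}$. The matrix $C$ lies in a nonempty bounded polytope $U_s$, given by linear inequalities. All data are rational. The *width* of the uncertainty is

$$D_s=\max_{C,C'\in U_s}\max_{a,b}|C_{ab}-C'_{ab}|,\qquad D=\max_s D_s .$$

The game has *interval uncertainty* if $U_s=\{C:\underline C_s\le C\le\overline C_s\}$ for all $s$. It has a *single controller* if $P_{sabk}=P_{sak}$ does not depend on $b$.

For mixed actions $x,y$ and a vector $v$ indexed by the states, let

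$$\overline\psi_s(x,y;v)=\max_{C\in U_s}\sum_{a,b}x_ay_b\Big(C_{ab}+\beta\sum_kP_{sabk}v_k\Big),$$

and define $\underline\psi_s$ with a minimum in place of the maximum. Both functions are monotone in $v$. Adding a constant $c$ to all entries of $v$ adds $\beta c$ to them.

The *robust values* of stationary strategies $(\mathbf x,\mathbf y)=(x_s,y_s)_s$ are the unique solutions of $\overline v_s=\overline\psi_s(x_s,y_s;\overline v)$ and $\underline v_s=\underline\psi_s(x_s,y_s;\underline v)$. Player 1 minimizes $\overline v$ and player 2 maximizes $\underline v$. Their gains from deviating for one period are

$$g^1_s=\overline v_s-\min_x\overline\psi_s(x,y_s;\overline v),\qquad g^2_s=\max_y\underline\psi_s(x_s,y;\underline v)-\underline v_s .$$

The equilibrium program has variables $(\mathbf x,\mathbf y,u,w)$:

$$\min\ \sum_s(r^1_s+r^2_s)\quad\text{s.t.}\quad u_s\le\min_x\overline\psi_s(x,y_s;u),\quad w_s\ge\max_y\underline\psi_s(x_s,y;w)\quad\forall s. \tag{1}$$

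Here the *residuals* are

$$r^1_s=\overline\psi_s(x_s,y_s;u)-u_s,\qquad r^2_s=w_s-\underline\psi_s(x_s,y_s;w).$$

They are nonnegative at feasible points.

Program (1) is a corrected form of program (8) of [12], whose multipliers $\mathbf t_s,\mathbf m_s$ we read as separate for each player. In that program, the first constraint and weak duality make every term of the objective nonpositive, while the fifth constraint makes it nonnegative. Thus no feasible point has a positive objective value. The corollary in [12] acquires its intended content if the first constraint is deleted and the objective term containing $\mathbf t_s$ is replaced by $\mathbf b_s^T\mathbf m_s$. Eliminating the multipliers by duality then gives (1), with $\omega^1=u$ and $\omega^2=-w$.

**Definition.** A *$(\delta_1,\delta_2)$-certificate* is a feasible point of (1) with $r^i_s\le\delta_i$ for all $i,s$. A *one-stage $(\delta_1,\delta_2)$-equilibrium* is a pair $(\mathbf x,\mathbf y)$ with $g^i_s\le\delta_i$ for all $i,s$.

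Throughout, $\delta_1$ and $\delta_2$ are positive rationals.

## 3. Characterization of attainable accuracy

We first relate the two notions. Part (a) of the following lemma is the residual bound of [9,12].

**Lemma 1.**

*(a) At a $(\delta_1,\delta_2)$-certificate, no stationary deviation improves the robust value of player $i$ in any state by more than $\delta_i/(1-\beta)$.*

*(b) A one-stage $(\delta_1,\delta_2)$-equilibrium extends in polynomial time to a $(\delta_1,\delta_2)$-certificate.*

**Proof.** (a) For any $\mathbf x'$, iterating $u_s\le\overline\psi_s(x'_s,y_s;u)$ shows that $u$ is at most the robust value of $(\mathbf x',\mathbf y)$ to player 1. Iterating $\overline\psi_s(x_s,y_s;u)\le u_s+\delta_1$ gives $\overline v\le u+\delta_1/(1-\beta)$. The argument for player 2 is symmetric.

(b) Compute $\overline v$ and $\underline v$ by linear programming and linear equations. Take $u=\overline v-\delta_1/(1-\beta)$ and $w=\underline v+\delta_2/(1-\beta)$. □

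### 3.1. An algorithm for a single controller

Assume there is a single controller. Fix a state $s$ and a vector $u$, and add $\beta\sum_kP_{sak}u_k$ to row $a$ of every matrix in $U_s$. We call the result the *stage game*, and write

$$\overline f(x,y)=\overline\psi_s(x,y;u),\qquad \underline f(x,y)=\underline\psi_s(x,y;u),$$

$$m(y)=\min_x\overline f(x,y),\qquad \rho(x,y)=\max_{y'}\underline f(x,y')-\underline f(x,y).$$

Player 2 does not affect the transitions, so his regret $\rho$ does not depend on $u$. Hence $g^2_s=\rho(x_s,y_s)$, and $r^2_s\ge\rho(x_s,y_s)$ at every feasible point. Given $\mathbf x$, we can make the constraints on $w$ tight by solving a linear system. Then $r^2_s=\rho(x_s,y_s)$, and our algorithms always choose $w$ in this way.

The set $Y_s=\{y:\rho(x,y)=0\text{ for some }x\}$ is nonempty, compact and independent of $u$. Define

$$T_s(u)=\max_y m(y),\qquad T'_s(u)=\max_{y\in Y_s}m(y).$$

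Both $T$ and $T'$ are $\beta$-contractions in the maximum norm. The next two lemmas show that approximate stage equilibria can follow these contractions.

**Lemma 2.** *For $\theta\in(0,1)$, the stage game has a pair $(x,y)$ with $\overline f(x,y)=m(y)$ that satisfies one of the following:*

*(i) $\rho(x,y)=0$ and $T_s(u)-\theta^2D_s\le m(y)\le T_s(u)$;*

*(ii) $\rho(x,y)\le(1-\theta)^2D_s$ and $m(y)=T_s(u)-\theta^2D_s$.*

**Proof.** If $D_s=0$, take a saddle point. Otherwise, subtract a constant from all entries so that $T_s(u)=0$. Choose $\hat y$ with $m(\hat y)=0$.

Consider triples $(x,y',\lambda)$ with $\lambda\in[0,1]$, and put $y=(1-\lambda)y'+\lambda\hat y$. The function $\overline f$ is convex in $x$, and $\underline f$ is concave in $y$. Kakutani's theorem therefore gives a triple such that

- $x$ minimizes $\overline f(\cdot,y)$;
- $y'$ maximizes $\underline f(x,\cdot)$;
- $\lambda$ maximizes $t\mapsto t\,(-\theta^2D_s-m(y))$ on $[0,1]$.

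If $\lambda=0$, then (i) holds. The case $\lambda=1$ is impossible, since it gives $m(y)=0$, which forces $\lambda=0$. In the remaining case, $0<\lambda<1$ and $\overline f(x,y)=m(y)=-\theta^2D_s$.

By the minimax theorem, some matrix $\hat C$ of the stage game satisfies $\hat C\hat y\ge0$. Consequently $\underline f(x,\hat y)\ge-D_s$, and

$$(1-\lambda)\underline f(x,y')\le(1-\lambda)x^T\hat Cy'\le x^T\hat Cy\le-\theta^2D_s .$$

These two bounds and the arithmetic–geometric mean inequality give

$$\lambda\big(\underline f(x,y')-\underline f(x,\hat y)\big)\le\Big(1+\theta^2-(1-\lambda)-\frac{\theta^2}{1-\lambda}\Big)D_s\le(1-\theta)^2D_s. \tag{2}$$

By concavity, the left-hand side is at least $\rho(x,y)$. Thus (ii) holds. □

The derivation of (2) used only $m(\hat y)=0$, $0<\lambda<1$ and $\overline f(x,y)=-\theta^2D_s$. We use it again below.

**Lemma 3.** *Under interval uncertainty, for $\theta\in(0,1)$, the stage game has a pair $(x,y)$ with*

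$$\overline f(x,y)=T'_s(u),\qquad m(y)\ge T'_s(u)-\theta^2D_s,\qquad \rho(x,y)\le(1-\theta)^2D_s .$$

**Proof.** Now $\overline f$ and $\underline f$ are bilinear, and $m$ is concave. If $D_s=0$, take a saddle point. Otherwise normalize $T'_s(u)=0$, and choose $\hat x,\hat y$ with $m(\hat y)=0$ and $\rho(\hat x,\hat y)=0$. Put

$$x=(1-\mu)x'+\mu\hat x,\qquad y=(1-\lambda)y'+\lambda\hat y.$$

Kakutani's theorem gives $(x',y',\lambda,\mu)$ such that $x'$ minimizes $\overline f(\cdot,y)$, $y'$ maximizes $\underline f(x,\cdot)$, $\lambda$ is as in Lemma 2, and $\mu$ maximizes $t\mapsto-t\,\overline f(x,y)$ on $[0,1]$.

As before, $\lambda<1$ and $m(y)\ge-\theta^2D_s$, with equality if $\lambda>0$. Since $\hat y$ is a best response to $\hat x$,

$$\rho(x,y)=\lambda\big(\underline f(x,y')-\underline f(x,\hat y)\big)\le(1-\mu)\lambda\big(\underline f(x',y')-\underline f(x',\hat y)\big)\le(1-\mu)(1-\theta)^2D_s .$$

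The last step is (2) applied to $x'$, and it is trivial if $\lambda=0$.

If $\overline f(x,y)=0$, we are done. If $\overline f(x,y)>0$, then $\mu=0$, so $m(y)>0$ and $\lambda=0$. But then $y=y'\in Y_s$, which contradicts $T'_s(u)=0$.

If $\overline f(x,y)<0$, then $\mu=1$, so $x=\hat x$ and $\rho(\hat x,y)=0$. Along the segment from $y$ to $\hat y$, we have $\rho(\hat x,\cdot)=0$ and $m\ge-\theta^2D_s$. Since $\overline f(\hat x,\hat y)\ge0$, some point of the segment has $\overline f(\hat x,\cdot)=0$. Together with $\hat x$, this point is the required pair. □

**Theorem 1.** *Fix $J$. Given a single-controller game and rationals $\theta\in(0,1)$ and $\gamma>0$, the following can be computed in time polynomial in the input length and $1/(1-\beta)$.*

*(a) For polytopic uncertainty, a feasible point of (1) such that, in every state,*

$$r^1_s\le\theta^2D_s+\gamma,\qquad r^2_s\le(1-\theta)^2D_s+\gamma,\qquad r^1_s+r^2_s\le\max\{\theta^2,(1-\theta)^2\}D_s+\gamma .$$

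*(b) For interval uncertainty, stationary strategies with $g^1_s\le\theta^2D_s+\gamma$ and $g^2_s\le(1-\theta)^2D_s+\gamma$ in every state.*

**Proof.** Let $\eta=\gamma(1-\beta)/6$. Let $F_s(u)=T_s(u)-\theta^2D_s$ in case (a), and $F=T'$ in case (b).

First-order sentences over the reals with a bounded number of variables and bounded degree are decidable in polynomial time [17]. Since $J$ is fixed, the condition $F_s(u)\ge t$ and the conclusions of Lemmas 2 and 3 are expressed by formulas of this kind. We can therefore evaluate $F$ to within $\eta(1-\beta)/4$ by bisection. Iterating from $0$ gives, in the stated time, a rational $\tilde u$ within $\eta/2$ of the fixed point of $F$. Thus $\|F(\tilde u)-\tilde u\|_\infty\le\eta$.

For each state, consider the set of pairs satisfying the conclusion of the relevant lemma in the stage game for $\tilde u$. Bisect the coordinates repeatedly, always keeping a box that meets this set. The functions $\overline f,m,\rho$ have Lipschitz constants of polynomial bit length. Polynomially many bisections therefore give rational mixed actions $(x_s,y_s)$ at which these functions are within $\eta$ of their values at some member $(x^*,y^*)$ of the set.

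(a) We have $m(y_s)\ge\tilde u_s-2\eta$, so $u=\tilde u-2\eta/(1-\beta)$ is feasible. Put $\ell=m(y^*)-F_s(\tilde u)$. Then

$$r^1_s\le\ell+4\eta,\qquad r^2_s\le\rho(x^*,y^*)+\eta .$$

By Lemma 2, $\ell\le\theta^2D_s$ and $\rho(x^*,y^*)\le(1-\theta)^2D_s$. Moreover, either $\ell=0$ or $\rho(x^*,y^*)=0$. The three bounds follow.

(b) We have $|\overline f(x_s,y_s)-\tilde u_s|\le2\eta$, and hence $\|\overline v-\tilde u\|_\infty\le2\eta/(1-\beta)$. Also $m(y_s)\ge\tilde u_s-\theta^2D_s-2\eta$. Therefore

$$g^1_s\le\theta^2D_s+2\eta+\frac{4\eta}{1-\beta}\le\theta^2D_s+\gamma.$$

The bound on $g^2_s=\rho(x_s,y_s)$ follows from Lemma 3. □

For interval uncertainty, the constant $1/4$ can also be approached with large action sets, and without the dependence on $1/(1-\beta)$.

**Proposition 1.** *For single-controller games with interval uncertainty and rational $\gamma\in(0,1)$, a feasible point with $r^1_s+r^2_s\le(1/4+\gamma)D_s$ for all $s$ can be computed in time $J^{O(\gamma^{-2}\log(2J))}$ times a polynomial in the input length. If player 2 has a bounded number of actions, the time is polynomial in the input length and $1/\gamma$.*

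**Proof.** The solution of $u_s=T_s(u)-D_s/4$ is the value of the single-controller game with known payoffs $\overline C_s-D_s/4$. It is found by linear programming [16]. Fix this $u$, and put $B=\overline C_s-\underline C_s$. The constraint $m(y)\ge u_s$ is a system of linear inequalities in $y$, and

$$r^1_s+r^2_s=x^TBy+\max_b\underline f(x,b)-u_s. \tag{3}$$

By Lemma 2 with $\theta=1/2$, some feasible $(x^*,y^*)$ makes (3) at most $D_s/4$. The entries of $B$ lie in $[0,D_s]$. By Hoeffding's inequality, some average $\tilde y$ of $K=O(\gamma^{-2}\log(2J))$ pure actions satisfies $\|B(y^*-\tilde y)\|_\infty\le\gamma D_s/2$.

For each average $\tilde y$ of $K$ pure actions, replace $By$ by $B\tilde y$ in (3). Minimize the result subject to $m(y)\ge u_s$ and $\|B(y-\tilde y)\|_\infty\le\gamma D_s/2$. This is a linear program. The smallest optimum is at most $(1/4+\gamma/2)D_s$, and it differs from the true value of (3) by at most $\gamma D_s/2$. If player 2 has $J_2$ actions, there are at most $\min\{J^K,(K+1)^{J_2}\}$ averages to try. □

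### 3.2. A matching lower bound

Let $D=1$, and fix $\delta_1,\delta_2$ with $\sqrt{\delta_1}+\sqrt{\delta_2}<1$. Choose a rational $h$ and an integer $N$ with

$$\sqrt{\delta_1}<h<1-\sqrt{\delta_2},\qquad N\ge\frac{12}{(1-h)(h^2-\delta_1)} .$$

Put $R=3N^3$ and $\beta_0=1-1/(4N^4)$, and fix a rational $\beta\in[\beta_0,1)$. Note that $N\ge12$, and that

$$\beta t\ge t-1/N\qquad\text{for }0\le t\le4N^3. \tag{4}$$

In this subsection, $(\mathbf x,\mathbf y,u,w)$ is an arbitrary $(\delta_1,\delta_2)$-certificate of a single-controller game, and $e_k=\beta u_k$. We have $\overline f\ge\underline f$, $\rho(x_s,y_s)\le\delta_2$ and $\delta_1+\delta_2<1$. Hence every state satisfies

$$\min_x\max_y\underline f(x,y)-1\ \le\ u_s\ \le\ \max_y\min_x\overline f(x,y). \tag{5}$$

For states $k,l$ and $N^3\le\tau\le R$, the *comparison state* $\mathrm{cmp}(k,l,\tau)$ has the following transitions and payments.

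| | Column H | Column L |
|---|---|---|
| Move to $k$ | $[-1,0]$ | $-h$ |
| Move to $l$ | $\tau+N$ | $\tau+N-N^2$ |

Against the first row, player 2 prefers the safe column L. This also lowers the robust cost of player 1. When the second row is nearly competitive, a small probability of using it deters L. Thus making the second row cheaper can raise the cost of player 1. The next lemma shows that this effect survives the permitted errors.

**Lemma 4.** *Let $s=\mathrm{cmp}(k,l,\tau)$.*

*(a) $0\le\min\{e_k,\ e_l+\tau+N\}-u_s\le2$.*

*(b) If $e_k-e_l\ge\tau$, then $u_s\ge e_l+\tau-\delta_1-8/N$.*

*(c) If $e_k\le e_l$, then $u_s\le e_k-h^2+2/(N(1-h))$.*

**Proof.** Part (a) follows from (5), using the two pure rows for the upper bound on $u_s$ and column H for the lower bound.

Let $p$ be the probability of L, and let $q$ be the probability of moving to $l$. Put

$$z=u_s-e_k,\qquad \kappa=\tau+N+e_l-e_k,\qquad c_1=-hp,\qquad c_2=\kappa-N^2p .$$

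The conditions on player 1 read

$$z\le\min\{c_1,c_2\},\qquad(1-q)(c_1-z)+q(c_2-z)\le\delta_1. \tag{6}$$

The advantage of L over H for player 2 is $A=(1-q)(1-h)-N^2q$. His regret bound gives

$$(1-p)A\le\delta_2,\qquad -pA\le\delta_2. \tag{7}$$

(b) If $e_k-e_l\ge\tau+2$, part (a) gives $u_s\ge e_l+\tau$. Otherwise $N-2<\kappa\le N$, and it suffices to show that $z\ge-\delta_1-8/N$.

Suppose $c_2\ge0$. Then $p\le1/N$, and (6) gives $z\ge(1-q)c_1+qc_2-\delta_1\ge-\delta_1-1/N$.

Suppose $c_2<0$. Then $N^2p>N-2$. The second inequality in (7) gives $N^2pq\le\delta_2+p\le2$, so $q\le3/N\le1/2$. By (6),

$$c_1-z\le\frac{\delta_1}{1-q}\le\delta_1+\frac6N\le2 .$$

Thus $c_2\ge z\ge-3$, which gives $p\le(N+3)/N^2\le2/N$. It follows that $z\ge c_1-\delta_1-6/N\ge-\delta_1-8/N$.

(c) Here $\kappa\ge N^3$ and $z\le0$, so (6) gives $q\le1/(N^3-N^2)$. Hence

$$A\ge1-h-(N^2+1)q\ge1-h-2/N.$$

Since $\delta_2\le(1-h)^2$, the first inequality in (7) gives $(1-p)(1-h)\le(1-h)^2+2/N$. Therefore $p\ge h-2/(N(1-h))$. The claim follows from $z\le-hp$. □

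An *amplifier* with input states $(k_0,l_0)$ consists of the states

$$k_{j+1}=\mathrm{cmp}(k_j,l_j,\tau_j),\qquad l_{j+1}=\mathrm{cmp}(l_j,k_j,\tau_j),\qquad \tau_j=N^3+j/N,$$

for $j=0,\dots,n$, where $n=2N^4$. Note that $\tau_n=R$. Its output states are $(k_{n+1},l_{n+1})$. Write $d_j=u_{k_j}-u_{l_j}$.

**Lemma 5.** *We always have $|d_{n+1}|\le R+N+2$. If $d_0\ge N^3+1$, then $d_{n+1}\ge R$. If $d_0\le-N^3-1$, then $d_{n+1}\le-R$.*

**Proof.** Let $e=\min\{e_{k_n},e_{l_n}\}$. By Lemma 4(a), the values of $u$ at both output states lie in $[e-2,\ e+R+N]$. This proves the first claim.

If $d_0\ge N^3+1$, then $\beta d_0\ge\tau_0$ by (4). Suppose $\beta d_j\ge\tau_j$. Apply Lemma 4(b) to $k_{j+1}$ and Lemma 4(c) to $l_{j+1}$. By the choice of $N$,

$$d_{j+1}\ge\tau_j+h^2-\delta_1-\frac{10}{N(1-h)}\ge\tau_j+\frac2N .$$

Then (4) gives $\beta d_{j+1}\ge\tau_j+1/N$. Induction proves the second claim, and the third is symmetric. □

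**Theorem 2.** *Fix $\delta_1,\delta_2$ with $\sqrt{\delta_1}+\sqrt{\delta_2}<1$. There is a rational $\beta_0<1$ such that, for every fixed rational $\beta\in[\beta_0,1)$, it is PPAD-hard to compute a $(\delta_1,\delta_2)$-certificate, or a one-stage $(\delta_1,\delta_2)$-equilibrium, of a single-controller game with interval uncertainty and $D=1$. This holds with $J=2$, deterministic transitions, payoffs bounded by a constant, and at most one uncertain payoff per state.*

**Proof.** By Lemma 1(b), it suffices to consider certificates. Let $\Omega=R/(1-\beta)$. For $|c|\le R/2$, the *averaging state* $\mathrm{avg}(k,l,c)$ has two rows, which move to $k$ and $l$, and the known payments

$$\begin{pmatrix}c+\Omega&c-\Omega\\c-\Omega&c+\Omega\end{pmatrix}.$$

If $k=l$, we use instead a single row with payment $c$ in both columns.

Given a Pure-Circuit instance, create an amplifier for each variable $i$, and call its output states $(i^+,i^-)$. Its input states depend on the gate whose output is $i$.

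- For a NOR gate with inputs $j,j'$, they are $k_0=\mathrm{avg}(j^-,j'^-,-R/2)$ and $l_0=\mathrm{avg}(j^+,j'^+,0)$.
- For a PURIFY gate with input $j$, they are $k_0=\mathrm{avg}(j^+,j^+,\pm R/2)$ and $l_0=\mathrm{avg}(j^-,j^-,0)$. The sign is positive for the first output and negative for the second.

This game has a constant number of states per variable and satisfies the stated restrictions.

We first bound $u$. The stage game of an averaging state has value between $c+\min\{e_k,e_l\}$ and $c+\max\{e_k,e_l\}$, since either player can mix uniformly. By (5) and Lemma 4(a), every state satisfies $|u_s|\le\beta\|u\|_\infty+R$. Hence $\|u\|_\infty\le\Omega$.

It follows that $|e_k-e_l|\le2\Omega$, so player 2 can equalize the rows of an averaging state. Its stage game therefore has value $c+(e_k+e_l)/2$, and (5) gives

$$0\le c+\tfrac12(e_k+e_l)-u_s\le1. \tag{8}$$

Let $d(i)=u_{i^+}-u_{i^-}$. Assign $1$ to $i$ if $d(i)\ge R$, assign $0$ if $d(i)\le-R$, and assign $\bot$ otherwise. By (8), the input difference $d_0$ of the amplifier of $i$ is within $1$ of

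$$t=-\tfrac\beta2\big(d(j)+d(j')\big)-\tfrac R2\quad\text{(NOR)},\qquad t=\beta d(j)\pm\tfrac R2\quad\text{(PURIFY)}.$$

We have $R/2-N-1\ge N^3+1$. By Lemma 5, variable $i$ therefore receives $1$ if $t\ge R/2-N$, and receives $0$ if $t\le-(R/2-N)$.

Consider a NOR gate. If both inputs are $0$, then $t\ge\beta R-R/2\ge R/2-1$, so the output is $1$. If some input is $1$, then $d(j)+d(j')\ge-(N+2)$ by Lemma 5. Thus $t\le-(R/2-N)$, and the output is $0$.

Consider a PURIFY gate. If $d(j)\ge0$, the first output is $1$. If $d(j)\le0$, the second output is $0$. If $d(j)\ge R$, both values of $t$ are at least $R/2-1$, so both outputs are $1$. The case $d(j)\le-R$ is symmetric.

The assignment therefore solves the Pure-Circuit instance. □

**Corollary 1.** *Consider single-controller games with fixed $J\ge2$ and width at most $D>0$, and fix the ratios $\delta_1/D$ and $\delta_2/D$.*

*(a) If $\sqrt{\delta_1}+\sqrt{\delta_2}>\sqrt D$, a $(\delta_1,\delta_2)$-certificate is computable in polynomial time for every fixed $\beta$.*

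*(b) If $\sqrt{\delta_1}+\sqrt{\delta_2}<\sqrt D$, computing one is PPAD-hard for every fixed $\beta$ sufficiently close to $1$.*

*Under interval uncertainty, both statements also hold for one-stage $(\delta_1,\delta_2)$-equilibria.*

**Proof.** Scale so that $D=1$. For (a), apply Theorem 1 with a rational $\theta\in(0,1)$ satisfying $1-\sqrt{\delta_2}<\theta<\sqrt{\delta_1}$, and with $\gamma$ small. Part (b) is Theorem 2. □

### 3.3. General transitions

The improvement in Theorem 1 depends on having a single controller. Without one, a single uncertain payoff makes the elementary bound optimal.

**Theorem 3.**

*(a) For arbitrary transitions, any $J$ and any rational $\gamma>0$, a feasible point of (1) with $r^1_s+r^2_s\le D_s+\gamma$ for all $s$ is computable in time polynomial in the input length and $1/(1-\beta)$. For interval uncertainty and rational $\theta\in[0,1]$, one can also require $r^1_s\le\theta D_s+\gamma$ and $r^2_s\le(1-\theta)D_s+\gamma$.*

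*(b) For every rational $\delta\in(0,1)$, there is a fixed $\beta<1$ for which it is PPAD-hard to find a feasible point with $r^1_s+r^2_s\le\delta$ for all $s$. This holds with $J=2$ when all payoffs are known except one, which lies in $[0,1]$.*

In the games of part (b), $\sum_sD_s=1$. Thus the bound $\sum_sD_s$ on the objective of (1) cannot be improved by a constant factor, unless PPAD problems are solvable in polynomial time. For interval uncertainty, the curve of Corollary 1 is replaced by the line $\delta_1+\delta_2=D$.

**Proof.** (a) Choose any $C_s\in U_s$. Value iteration [18] gives a vector $v$ that satisfies the Shapley equations of the resulting game to within $\eta=\gamma/4$. Let $(x_s,y_s)$ be saddle points of its matrix games with continuation $v$. Put $u=v-\eta/(1-\beta)$ and $w=v+\eta/(1-\beta)$. This point is feasible, and

$$r^1_s\le\max_{C\in U_s}x_s^T(C-C_s)y_s+2\eta,\qquad r^2_s\le\max_{C\in U_s}x_s^T(C_s-C)y_s+2\eta .$$

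The two maxima sum to at most $D_s$. For intervals, take $C_s=(1-\theta)\overline C_s+\theta\underline C_s$.

(b) Let $G$ be a game from Theorem 2 with $\delta_1=\delta_2=1/5$ and discount factor $\beta_0$. Put

$$\sigma=1-\delta,\qquad\alpha=\sigma(1-\beta_0)/2,\qquad\beta=1-\alpha/10 .$$

Create two absorbing states with one action per player. State $\star$ has a payment in $[0,1]$, and state $\circ$ has payment $0$.

Add a copy of $G$ for each pair $(\xi',\zeta')$ of multiples of $\sigma/10$ in $[-2,3]$ with $\xi'-\zeta'\ge\sigma$. In a state of $G$ with payoff bounds $\underline C,\overline C$, write $B=\overline C-\underline C$. In the copy, actions $(a,b)$ have the known payment

$$10\Big(\overline C_{ab}-\frac{\xi'B_{ab}}{\xi'-\zeta'}\Big)=10\Big(\underline C_{ab}-\frac{\zeta'B_{ab}}{\xi'-\zeta'}\Big).$$

With probability $\beta_0/\beta$, the process follows the transition of $G$ within the copy. With probability $\alpha B_{ab}/(\beta(\xi'-\zeta'))$, it moves to $\star$. Otherwise it moves to $\circ$. These probabilities are valid because $\beta_0+\alpha/\sigma=(1+\beta_0)/2\le\beta$.

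Take a feasible point with $r^1_s+r^2_s\le\delta$ for all $s$, and define

$$\xi=(1-\beta)(u_\star-u_\circ)=1-r^1_\star+r^1_\circ,\qquad\zeta=(1-\beta)(w_\star-w_\circ)=r^2_\star-r^2_\circ .$$

Then $\xi\in[0,2]$, $\zeta\in[-1,1]$ and $\xi-\zeta\ge\sigma$. Rounding $\xi$ up and $\zeta$ down to multiples of $\sigma/10$ gives the label $(\xi',\zeta')$ of a copy. On this copy, put

$$u'_s=\frac1{10}\Big(u_s-\frac{\beta-\beta_0}{1-\beta_0}u_\circ\Big),\qquad w'_s=\frac1{10}\Big(w_s-\frac{\beta-\beta_0}{1-\beta_0}w_\circ\Big).$$

Suppose action $a$ leads from $s$ to $k$ in $G$. The payment for $(a,b)$ in the copy, plus the discounted continuation under $u$, minus $u_s$, equals

$$10\big(\overline C_{ab}+E_{ab}+\beta_0u'_k-u'_s\big),\qquad E_{ab}=\frac{(\xi-\xi')B_{ab}}{\xi'-\zeta'}\in\big[-\tfrac1{10},0\big].$$

The corresponding expression for $w$ equals

$$10\big(\underline C_{ab}+E'_{ab}+\beta_0w'_k-w'_s\big),\qquad E'_{ab}=\frac{(\zeta-\zeta')B_{ab}}{\xi'-\zeta'}\in\big[0,\tfrac1{10}\big].$$

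The signs of $E$ and $E'$ show that $u',w'$ and the strategies on the copy are feasible for $G$. Each residual in $G$ is at most $\delta/10+1/10\le1/5$. We have obtained a $(1/5,1/5)$-certificate of $G$, and Theorem 2 applies. □

## 4. A security application

In the traveling inspector model [8,12], the state is the node inspected last. The inspector, who is player 1, chooses the next node, while the violator chooses a pattern of violations. We consider the zero-sum version, in which the inspector's loss is the violator's gain and is known up to an interval.

In the games of Theorem 2, the rows of each state lead to distinct states. They are therefore inspection games on a network with at most two routes out of each node. The threshold is unchanged if the inspector may travel anywhere.

**Corollary 2.** *Consider zero-sum traveling inspector games with interval uncertainty of width $D>0$, unrestricted travel, and a fixed number, at least two, of alternatives for the violator. Fix a rational $c>0$.*

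*(a) If $c>1/4$, a $(cD,cD)$-certificate is computable in polynomial time, even with $\beta$ given in binary. Its strategies form an $\epsilon$-equilibrium with $\epsilon=cD/(1-\beta)$.*

*(b) If $c<1/4$, computing such a certificate is PPAD-hard for some fixed $\beta$.*

**Proof.** Part (a) follows from Proposition 1 and Lemma 1(a).

For (b), choose a rational $\eta\in(0,1)$ with $c'=c/(1-\eta)<1/4$. Take a game from Theorem 2 with $\delta_1=\delta_2=c'$, duplicating a column if more alternatives are required. Let $M$ bound its payoffs in absolute value, and put $M'=(M+1)/(1-\beta)$. Add every missing route, with the known payment $2M'+1/\eta$ in all columns.

Consider a $(c,c)$-certificate of the enlarged game. Feasibility for an original route gives $u_s\le M+\beta\max_ku_k$. The residual bound gives $u_s\ge-M-1+\beta\min_ku_k$. Hence $\|u\|_\infty\le M'$.

The cost of each new route, including its continuation, therefore exceeds $u_s$ by at least $1/\eta$. No route costs less than $u_s$, so the new routes have total probability at most $\eta$ in each state.

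Condition the inspector's strategy on using an original route. The vector $u$ remains feasible, and the inspector's residual is at most $c/(1-\eta)$. The new routes pay the same in all columns, so the violator's regret grows by a factor of at most $1/(1-\eta)$. Recomputing $w$ as in Section 3.1 gives a $(c',c')$-certificate of the original game. □
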